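\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On Worst-Case Tunstall Trees: $f$-Divergence Bounds\\ and the Threshold on the Minimal Source Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason bounded every $f$-divergence from the leaf distribution of a Tunstall tree to the equiprobable distribution in terms of $\rho=1/p_{\min}$, where $p_{\min}$ is the smallest letter probability of the memoryless source. We study how far this bound can be improved. For $\rho\ge3$, we prove that $\rho$ can be replaced by $\lfloor\rho\rfloor$, and that the result is the exact worst case, if $f$ is twice continuously differentiable and $tf''(t)$ is non-decreasing. This covers the relative entropy and the $\chi^2$-divergence. The same conclusion holds for the total variation distance, and for the DeGroot information over an explicit range of priors. Examples show that it can fail if $\rho<3$ or if $f$ is unrestricted. We also bound the relative entropy in terms of the source entropy and the alphabet size alone. As an application, for a fixed alphabet and a fixed $\varepsilon>0$, we find the threshold on $p_{\min}$ above which a Tunstall code with $N$ codewords has rate at most $1+\varepsilon$ times the entropy. As $N\to\infty$, it is asymptotic to an explicit constant times $N^{-1/\lceil1/\varepsilon\rceil}$, which is polynomially smaller than the earlier sufficient condition.
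\end{abstract}

\section{Introduction}

A Tunstall code \cite{Tunstall} parses the output of a memoryless source into phrases of comparable probabilities, and it maps them to codewords of equal length. Its redundancy is determined by the relative entropy from the phrase distribution to the equiprobable one. The bounds on this quantity in \cite{JS,CGV18,Sason} use a single property of the tree: the ratio of any two leaf probabilities is at most $1/p_{\min}$. Sason \cite{Sason} found the best size-independent bound which this property implies, for every $f$-divergence. However, most distributions with a bounded ratio do not come from a Tunstall tree. The present paper asks what the worst case is among those which do.

\subsection{Preliminaries and Related Works}

Logarithms are natural, and $x^+:=\max\{x,0\}$. A \emph{source} is a probability mass function $P=(p_1,\ldots,p_A)$ with $A\ge2$ and $p_1\ge\cdots\ge p_A=p_{\min}>0$. Its entropy is $H$, and $P(v)$ is the product probability of a finite string $v$.

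\begin{definition}
A Tunstall tree with $k\ge1$ internal nodes is grown from the empty string in $k$ steps. Each step replaces a most probable leaf by its $A$ children, with ties resolved arbitrarily. The tree has $n=1+(A-1)k$ leaves. Their distribution is denoted by $P_\ell$, and their expected depth by $\bar L$.
\end{definition}

The internal nodes are $k$ most probable strings. We use the standard identities
\begin{align}\label{eq:basic}
\bar L=\sum_{v\text{ internal}}P(v),\qquad H(P_\ell)=H\bar L.
\end{align}
Throughout, $f\colon(0,\infty)\to\mathbb{R}$ is convex with $f(1)=0$. With $U_n$ denoting the equiprobable distribution on the leaves,
\[
D_f(P_\ell\|U_n)=\frac1n\sum_{w\text{ leaf}}f\bigl(nP(w)\bigr).
\]
The choice $f(t)=t\ln t$ gives the relative entropy $D(P_\ell\|U_n)=\ln n-H\bar L$. The DeGroot information with prior $\omega\in(0,1)$ is given by
\[
\phi_\omega(t):=\min\{\omega,1-\omega\}-\min\{\omega t,1-\omega\}.
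\]
At $\omega=\frac12$, it is a multiple of the total variation distance.

\begin{definition}
For $\rho\ge2$, let $\tau_f(\rho)$ be the supremum of $D_f(P_\ell\|U_n)$ over all Tunstall trees of all sources with $p_{\min}\ge1/\rho$.
\end{definition}

\begin{proposition}[{\cite[Theorems 7 and 14]{Sason}, with \cite[Lemma 6]{JS}}]\label{prop:old}
We have $\tau_f(\rho)\le d_f(\rho)$, where
\[
d_f(\rho):=\max_{x\in[0,1]}g_f^{(\rho)}(x),\qquad
g_f^{(\rho)}(x):=xf\Bigl(\frac{\rho}{1+(\rho-1)x}\Bigr)+(1-x)f\Bigl(\frac1{1+(\rho-1)x}\Bigr).
\]
\end{proposition}

For the relative entropy, $d_f(\rho)$ is the increasing function
\begin{align}\label{eq:B}
B(\rho):=\frac{\ln\rho}{\rho-1}-1-\ln\frac{\ln\rho}{\rho-1},\qquad\rho>1.
\end{align}
This case is due to Cicalese, Gargano and Vaccaro \cite{CGV18}, who improved the bound $\ln\rho$ of Jelinek and Schneider \cite{JS}. The optimality of Tunstall trees for every $f$-divergence is proved in \cite{CGV06}.

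A Tunstall code with $N\ge A$ codewords uses a tree with $n\le N<n+A-1$. Its rate is $R:=(\ln N)/\bar L$.

\begin{proposition}[{\cite[Theorem 15]{Sason}}]\label{prop:oldrate}
For $\varepsilon>0$, let
\begin{align}\label{eq:d}
d:=\frac{\varepsilon\ln N}{1+\varepsilon}+1\{A>2\}\ln\Bigl(1-\frac{A-1}N\Bigr).
\end{align}
If $d>0$ and $p_{\min}\ge1/B^{-1}(d)$, then $R\le(1+\varepsilon)H$.
\end{proposition}

A separate line of work fixes the source and lets $n\to\infty$; see Savari and Gallager \cite{SG}, and Drmota, Reznik and Szpankowski \cite{DRS}. In that regime, $D(P_\ell\|U_n)$ tends to
\begin{align}\label{eq:DRS}
\ln\frac{A-1}H-\frac1{2H}\sum_ip_i\ln^2p_i,
\end{align}
apart from an oscillating term for lattice sources such as the equiprobable ones. These expansions are not uniform in the source and do not cover small trees, so they do not give the worst cases studied here.

\subsection{Contributions}

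We prove that $\tau_f(\rho)=d_f(\lfloor\rho\rfloor)$ if $\rho\ge3$ and $tf''(t)$ is continuous and non-decreasing, and also for the DeGroot information over a range of priors (Theorem~\ref{thm:floor}). In these cases the worst source is equiprobable, and the exact bound is a step function of $\rho$.

We next bound the relative entropy without reference to $p_{\min}$ (Theorem~\ref{thm:entropy}). In particular, the first term of \eqref{eq:DRS} is an upper bound for every source and every tree size. This gives the leading constant of the worst-case redundancy for alphabets of at least $45$ letters (Corollary~\ref{cor:minimax}).

Finally, for fixed $A$ and $\varepsilon$, we find the asymptotically optimal replacement for the condition in Proposition~\ref{prop:oldrate}, including its constant (Theorem~\ref{thm:threshold}).

\subsection{Paper Organization}

Section~\ref{sec:main} states the divergence bounds, and Section~\ref{sec:examples} illustrates them and their limitations. Section~\ref{sec:applications} treats compression rates. The proofs are in the appendices.

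\section{Main Results on Tunstall Trees}\label{sec:main}

\subsection{Bounds in terms of the minimal probability}

\begin{theorem}\label{thm:floor}
Let $\rho\ge2$ and $m:=\lfloor\rho\rfloor$. Then,
\begin{enumerate}[a)]
\item For every $f$,
\begin{align}\label{eq:floor}
\tau_f(\rho)\ge d_f(m).
\end{align}
The value $d_f(m)$ is approached by trees of growing size for the equiprobable source on $m$ letters.
\item Equality holds in \eqref{eq:floor} for $f=\phi_\omega$ if
\begin{align}\label{eq:prior}
\frac{1-\omega}\omega\ge\frac{(\rho-m+1)^2}\rho.
\end{align}
This includes every $\omega\le\frac{m+1}{m+5}$, and hence the total variation distance if $\rho\ge3$.
\item Equality holds in \eqref{eq:floor} if $\rho\ge3$, $f$ is twice continuously differentiable, and $tf''(t)$ is non-decreasing on $(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:ab} and~\ref{app:c}.
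\end{IEEEproof}

\begin{remark}
Item c) covers the Alpha divergences of all orders $\alpha\ge1$. It also covers the family $f_\alpha$, $\alpha\ge\mathrm{e}^{-3/2}$, of \cite[Theorem 5]{Sason}, for which $f_\alpha''(t)=2\ln(\alpha+t)+3$. By Item a), Proposition~\ref{prop:old} cannot be improved for any $f$ when $\rho$ is an integer.
\end{remark}

\subsection{Bounds in terms of the entropy}

\begin{theorem}\label{thm:entropy}
\begin{enumerate}[a)]
\item For every source and every Tunstall tree,
\begin{align}\label{eq:ent1}
H(P_\ell)\ge\ln\bigl(1+k(\mathrm{e}^H-1)\bigr)-B(\mathrm{e}^H).
\end{align}
Consequently,
\begin{align}\label{eq:ent2}
D(P_\ell\|U_n)\le\beta_A(H):=\ln\frac{A-1}H-1+\frac H{\mathrm{e}^H-1}<\ln\frac{A-1}H.
\end{align}
\item For each integer $m\in\{2,\ldots,A\}$, there is a sequence of sources on $A$ letters, and of their Tunstall trees, along which $H\to\ln m$ and $D(P_\ell\|U_n)\to\beta_A(\ln m)$.
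\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

\section{Illustration of the Main Results and Their Limitations}\label{sec:examples}

\begin{example}
Consider all sources with $p_{\min}>\frac14$. Proposition~\ref{prop:old} bounds the relative entropy by $B(4)\approx0.234$ and the $\chi^2$-divergence by $\frac9{16}$. By Theorem~\ref{thm:floor}, the suprema are $B(3)\approx0.148$ and $\frac13$.
\end{example}

\begin{example}[The constant 3 in Theorem~\ref{thm:floor} c) cannot be lowered]
Let $P=(\frac23,\frac13)$ and $n=7$. The internal nodes have probabilities $1,\frac23,\frac49,\frac13,\frac8{27},\frac29$, so
\[
D(P_\ell\|U_7)=\ln7-\tfrac{80}{27}\bigl(\ln3-\tfrac23\ln2\bigr)=0.05994\ldots>0.05966\ldots=B(2).
\]
By continuity in $P$, inequality \eqref{eq:floor} is strict for the relative entropy for all $\rho<3$ close enough to $3$. We do not determine the worst-case relative entropy for $2<\rho<3$.
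\end{example}

\begin{example}[A restriction on $f$ is necessary]
Let $P=\frac1{29}(6,6,6,6,5)$, so that $\rho=5.8$ and $m=5$. The Tunstall tree with $129$ leaves is the complete tree of depth $3$ with one most probable leaf split. It has a leaf $w$ with $nP(w)=129\cdot5\cdot6^3/29^4<\frac15$. For $\omega=\frac56$, the function $\phi_\omega$ is positive on $(0,\frac15)$ and zero elsewhere. Hence $\tau_{\phi_\omega}(5.8)>0=d_{\phi_\omega}(5)$.
\end{example}

\begin{example}
Let $P=(\frac12,\frac12-\eta,\eta)$ with $\eta\to0$. The bound $B(1/p_{\min})$ diverges. In contrast, $\beta_3(H)$ tends to $\ln2+B(2)\approx0.753$, which is sharp by the proof of Theorem~\ref{thm:entropy}~b). For very skewed binary sources, on the other hand, $\beta_2(H)$ exceeds $B(1/p_{\min})$ by almost one nat. Thus the two types of bounds are complementary.
\end{example}

\section{Applications to Compression Rates}\label{sec:applications}

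\subsection{Guarantees for all sources}

\begin{corollary}\label{cor:d}
Let $d\ge B(3)$, and let $M:=\lfloor B^{-1}(d)\rfloor+1$. If $p_{\min}>1/M$, then every Tunstall tree satisfies $D(P_\ell\|U_n)\le d$. This fails for a source with $p_{\min}=1/M$. When the quantity in \eqref{eq:d} is at least $B(3)$, the condition on $p_{\min}$ in Proposition~\ref{prop:oldrate} can be replaced by $p_{\min}>1/M$.
\end{corollary}
\begin{IEEEproof}
Since $M\ge4$ and $B(M-1)\le d<B(M)$, the first two claims follow from Items c) and a) of Theorem~\ref{thm:floor}. For the last one, \eqref{eq:d} gives $H\bar L\ge\ln n-d\ge(\ln N)/(1+\varepsilon)$.
\end{IEEEproof}

\begin{corollary}\label{cor:minimax}
Fix $A\ge45$. With the supremum taken over all sources on $A$ letters,
\[
\limsup_{k\to\infty}\ (\ln n)\,\sup_P\Bigl(\frac{\ln n}{\bar L}-H\Bigr)=B(A)\ln A.
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
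\end{IEEEproof}

\subsection{The threshold for a fixed alphabet}

Corollary~\ref{cor:d} is a modest improvement, and its extremal source has an alphabet which grows with $d$. Much more is gained when the alphabet is fixed.

\begin{theorem}\label{thm:threshold}
Fix $A\ge2$ and $\varepsilon>0$. Let $p^\ast(N)$ be the supremum of $p_{\min}$ over the sources on $A$ letters whose Tunstall code with $N$ codewords has $R>(1+\varepsilon)H$. Let $j:=\lceil1/\varepsilon\rceil$, and let $t_\varepsilon$ be the unique positive solution of
\begin{align}\label{eq:t}
\mathrm{e}^{-t}\sum_{i=0}^{j-1}\frac{t^i}{i!}=\frac{j\varepsilon}{1+\varepsilon}.
\end{align}
Then, as $N\to\infty$,
\[
p^\ast(N)=\bigl(t_\varepsilon+o(1)\bigr)\,(j!\,N)^{-1/j}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

\begin{remark}
The leading term does not depend on $A$. The sufficient condition in Proposition~\ref{prop:oldrate} has order $N^{-\varepsilon/(1+\varepsilon)}/\ln N$. Since $\lceil1/\varepsilon\rceil<1+1/\varepsilon$, it misses the true threshold by a power of $N$ for every $\varepsilon>0$. For example, if $\varepsilon=1$, it requires $p_{\min}$ of order $1/(\sqrt N\ln N)$, whereas $p^\ast(N)\sim(\ln2)/N$. The true exponent jumps whenever $1/\varepsilon$ crosses an integer.
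\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:floor}, Items a) and b)}\label{app:ab}

In all the appendices, $r$ is the largest leaf probability, $y_v:=P(v)/r$ is the \emph{weight} of a string $v$, and $b:=nr\ge1$. Internal nodes have weight at least $1$, and all other strings have weight at most $1$. Sums over $w$ run over the leaves.

We start with Item a). For the equiprobable source on $m$ letters, take the complete tree of depth $l$ and split $i\in\{0,\ldots,m^l\}$ of its leaves. This is a Tunstall tree whose leaf probabilities take at most two values, with ratio $m$. The fraction of leaves at depth $l$ is $x=(m^l-i)/(m^l+(m-1)i)$, so $D_f(P_\ell\|U_n)=g_f^{(m)}(x)$. These fractions become dense in $[0,1]$ as $l\to\infty$, and $g_f^{(m)}$ is continuous. This proves Item a).

The upper bounds rely on grouping each light leaf with its siblings. Note that $p_{\min}\ge1/\rho$ implies $p_{\min}>\frac1{m+1}$, and therefore $A\le m$.

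\begin{lemma}\label{lem:group}
Let $p_{\min}>\frac1{m+1}$. Let $\psi$ be convex on $(0,1]$, non-positive on $[\frac1m,1]$, and such that $\sum_i\psi(p_i)\le0$. Then $\sum_w\psi(y_w)\le0$.
\end{lemma}
\begin{IEEEproof}
Let $y_0:=1/(mp_A)$. Since $p_1/p_A\le1/p_A-1<m$, all the numbers $y_0p_i$ lie in $[\frac1m,1)$. A leaf whose parent has weight at least $y_0$ has weight in $[\frac1m,1]$, so its term is non-positive. If an internal node has weight $y\in[1,y_0)$, then all its children are leaves, and together they contribute $\sum_i\psi(yp_i)$. This is a convex function of $y$ which is non-positive at $1$ and at $y_0$.
\end{IEEEproof}

We now prove Item b). Let $\gamma:=(1-\omega)/\omega$, $c:=\gamma/b$ and $p:=1/\rho$. Since $\min\{\omega t,1-\omega\}=\omega t-\omega(t-\gamma)^+$, it suffices to show that $E\le E^\ast$, where
\[
E:=r\sum_w(y_w-c)^+,\qquad
E^\ast:=\max_{1\le z\le m}\Bigl\{\frac{m-z}{m-1}\Bigl(1-\frac\gamma z\Bigr)^++\frac{z-1}{m-1}\Bigl(1-\frac{m\gamma}z\Bigr)^+\Bigr\}.
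\]
Here we substituted $z=m/(1+(m-1)x)$ in the definition of $d_f(m)$. Observe that $E^\ast\ge(1-\gamma)^+$, and that
\[
E^\ast\ge J(z):=\frac{m-z}{m-1}\Bigl(1-\frac\gamma z\Bigr),\qquad z\ge\max\{1,\gamma\}.
\]

If $c\ge1$, then $E=0$. Otherwise, let
\[
a:=\min\Bigl\{c,\ p,\ \frac{1-c}{m-1}\Bigr\},\qquad\psi(y):=(y-c)^+-(1-c)y+a(1-y).
\]
The function $\psi$ is convex, $\psi(1)=0$, and $m\psi(\frac1m)=a(m-1)-\min\{1-c,c(m-1)\}\le0$. Furthermore,
\[
\sum_i\psi(p_i)=a(A-1)+c-\sum_i\min\{p_i,c\}\le0,
\]
because the last sum equals $1$ if $c\ge p_1$, and it is at least $c+(A-1)\min\{p,c\}$ otherwise. Lemma~\ref{lem:group} gives
\begin{align}\label{eq:E}
E\le1-c-a(b-1).
\end{align}
The right side of \eqref{eq:E} is $1-\gamma$ if $a=c$, and it is $J(b)$ if $a=\frac{1-c}{m-1}$. In both cases, $E\le E^\ast$.

Suppose that $a=p$. Then $c\le c_0:=1-(m-1)p$, so $b\ge b_0:=\gamma/c_0$. Condition \eqref{eq:prior} reads $\gamma p\ge c_0^2$. Together with $p\le c_0<1$, it yields $b_0\ge\max\{1,\gamma,\sqrt{\gamma/p}\}$. The function $1-\gamma/z-p(z-1)$ decreases for $z\ge\sqrt{\gamma/p}$. Hence
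\[
E\le1-c_0-p(b_0-1)=J(b_0)\le E^\ast.
\]
Finally, the right side of \eqref{eq:prior} increases to $\frac4{m+1}$ as $\rho$ increases to $m+1$. This gives the stated range of $\omega$.

\section{Proof of Theorem~\ref{thm:floor}, Item c)}\label{app:c}

In this appendix, $m\ge3$ and
\[
h:=\frac{\ln m}{m-1},\qquad\psi(y):=y\ln y+h(1-y).
\]
The function $\psi$ is strictly convex and vanishes at $\frac1m$ and at $1$. Since $h$ decreases and $mh$ increases with $m$, we have $h\le\frac12\ln3$ and $mh\ge\frac32\ln3$.

\begin{lemma}\label{lem:key}
If $m\ge3$ and $p_{\min}>\frac1{m+1}$, then $\sum_w\psi(y_w)\le0$.
\end{lemma}

Part A deduces Item c) from this lemma by a single-crossing argument of the Karlin--Novikoff type \cite{KN}. Parts B--D prove the lemma.

\subsection{Reduction to Lemma~\ref{lem:key}}

Let $Z$ be the weight of a uniformly chosen leaf, so $\E Z=1/b$. Lemma~\ref{lem:key} and Jensen's inequality give $\psi(1/b)\le0$, so $1/b\in[\frac1m,1]$. Let $Z^\ast$ take values in $\{\frac1m,1\}$ with the same mean as $Z$, and let
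\[
G(c):=\E(c-Z)^+-\E(c-Z^\ast)^+.
\]
The function $G$ vanishes near zero. For every twice continuously differentiable $F$, Taylor's formula at $1$ gives
\[
\E F(Z)-\E F(Z^\ast)=\int_0^1F''(c)\,G(c)\,\mathrm{d}c.
\]
Now $G$ is non-negative on $(0,\frac1m]$, it is convex on $[\frac1m,1]$, and $G(1)=0$. So there is $c_\ast\in[\frac1m,1]$ with $G\ge0$ on $(0,c_\ast]$ and $G\le0$ on $[c_\ast,1]$. For $F(y):=f(by)$, the function $cF''(c)$ is non-negative and non-decreasing. Since $\psi''(c)=1/c$ and $\psi(Z^\ast)=0$,
\[
\E F(Z)-\E F(Z^\ast)\le c_\ast F''(c_\ast)\int_0^1\frac{G(c)}c\,\mathrm{d}c=c_\ast F''(c_\ast)\,\E\psi(Z)\le0.
\]
Here $\E F(Z)=D_f(P_\ell\|U_n)$, and $\E F(Z^\ast)=g_f^{(m)}(x)$ with $x=\mathbb{P}[Z^\ast=1]$. This proves Item c).

\subsection{Sources with fewer than $m$ letters}

By Lemma~\ref{lem:group}, it suffices to show that $H\ge(A-1)h$. Let $p:=\frac1{m+1}$ and
\[
\eta(x):=-xp\ln p-(1-xp)\ln(1-xp).
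\]
The source is majorized by $(1-(A-1)p,p,\ldots,p)$, so $H\ge\eta(A-1)$. Since $\eta$ is concave and $\eta(0)=0$, the ratio $\eta(x)/x$ is non-increasing. It is therefore enough that $\eta(m-2)\ge(m-2)h$, which is equivalent to
\[
(m+1)\ln\Bigl(1+\frac1m\Bigr)+\frac{m+1}{m-1}\ln m\ge3\ln3.
\]
For $m=3$, this says that $(\frac43)^4\ge3$. For $m\ge4$, the first term exceeds $1$ and the second increases with $m$. So the left side exceeds $1+\frac53\ln4>3.31>3\ln3$.

\subsection{Sources with $m$ letters}

Let $A=m$. Then $\sum_i\psi(p_i)=\Delta:=\ln m-H\ge0$, so a group of siblings can have a positive sum. We compensate for it one level higher in the tree.

From $p_m>\frac1{m+1}$, we get
\begin{align}\label{eq:ratios}
p_1<\frac2{m+1}<2p_m,\qquad p_2<\frac3{2(m+1)}<\tfrac32p_m.
\end{align}
Let $\Lambda(\theta):=\ln\bigl(\frac1m\sum_i(mp_i)^\theta\bigr)$. Then $\Lambda(0)=\Lambda(1)=0$, so $\Delta=\Lambda'(1)=\int_0^1\theta\Lambda''(\theta)\,\mathrm{d}\theta$. As in Hoeffding's lemma, $\Lambda''(\theta)$ is the variance of a random variable with values in an interval of length $\ln(p_1/p_m)$. Hence
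\begin{align}\label{eq:Delta}
\Delta\le\tfrac18\ln^2(p_1/p_m)<0.061.
\end{align}
Define the convex function
\[
\psi_1(y):=\sum_i\psi(yp_i)=y\ln y+\Delta y-mh(y-1).
\]
We have $\psi_1(1)=\Delta$, $\psi_1(\frac98)<0.133+0.069-0.205<0$, and $\psi_1(\frac94)<1.825+0.138-2.059<0$. Thus $\psi_1<0$ on $[\frac98,\frac94]$.

For an internal node $v$, let $S(v)$ be the sum of $\psi(y_w)$ over those of its children which are leaves. If $y_v\le2$, then all its children are leaves and $S(v)=\psi_1(y_v)$. If $y_v\ge\frac43$, then all its children have weight at least $\frac1m$ and $S(v)\le0$. Call an internal node \emph{bad} if its weight is less than $\frac98$. It follows that
\begin{align}\label{eq:bad}
S(v)\le\Delta\ \text{ if $v$ is bad},\qquad S(v)\le0\ \text{ otherwise}.
\end{align}
The root has weight at least $1/p_1>2$, so it is not bad.

\begin{lemma}\label{lem:two}
If $u$ has a bad child and the subtree rooted at $u$ has height $2$, then the sum of $\psi(y_w)$ over the leaves of this subtree is non-positive.
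\end{lemma}
\begin{IEEEproof}
After reordering letters of equal probability, the internal children of $u$ are the first $j\ge1$ ones. The sum in question is $T_j(y_u)$, where
\[
T_j(s):=\sum_{i\le j}\psi_1(sp_i)+\sum_{i>j}\psi(sp_i)
\]
is convex in $s$. The weight $y_u$ lies in $[1/p_j,1/p_{j+1}]$ if $j<m$, and in $[1/p_m,9/(8p_m)]$ if $j=m$. At $s=9/(8p_m)$ all the $sp_i$ lie in $[\frac98,\frac94]$, so $T_m(s)<0$. Also, $T_j(1/p_{j+1})=T_{j+1}(1/p_{j+1})-\Delta$. It therefore suffices to prove that $T_j(s)\le0$ at $s=1/p_j$, for every $j$. Write $z_i:=p_i/p_j$.

If $j=1$, then all the $z_i$ lie in $[\frac12,1]$, and \eqref{eq:Delta} gives $T_1(s)\le\frac18\ln^2z_m+\psi(z_m)$. This bound is convex in $z_m\in[\frac12,1]$. It is zero at $1$ and less than $0.061-0.071$ at $\frac12$, so it is non-positive.

Let $j\ge2$. By \eqref{eq:ratios}, $z_1\in[1,2]$ and $z_i\in[\frac23,\frac32]$ for $i\ge2$. With $\lambda(z):=z\ln z-z+1\ge0$,
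\[
\Delta\sum_{i\le j}z_i\le s\Delta=\sum_i\lambda(z_i)-m\lambda(s/m).
\]
Consequently, $T_j(s)\le\sum_i\zeta(z_i)-m\lambda(s/m)$, where
\[
\zeta(z):=\begin{cases}2z\ln z+(1+h)(1-z),&z\le1,\\2z\ln z-(1+mh)(z-1),&z\ge1.\end{cases}
\]
This function is convex on each side of $1$, and $\zeta(1)=0$. Moreover, $\zeta(\frac23)<-0.540+0.517<0$ and $\zeta(\frac32)<1.217-1.323<0$. If $m\ge4$, then also $\zeta(2)<2.773-2.848<0$.

The only remaining case is $m=3$ with $z_1\in[\frac32,2]$. Here $s=z_1+z_2+z_3$ with $z_2\ge1$ and $z_3>s/4$, so $s/3>\frac49(z_1+1)>1$. Hence
\[
T_j(s)\le\zeta(z_1)-3\lambda\bigl(\tfrac49(z_1+1)\bigr).
\]
The right side has second derivative $\frac2{z_1}-\frac4{3(z_1+1)}>0$. It is negative at $\frac32$, and it is less than $0.125-0.150$ at $2$.
\end{IEEEproof}

Suppose that every parent of a bad node is the root of a subtree of height $2$. These subtrees are then disjoint. Applying Lemma~\ref{lem:two} to them, and \eqref{eq:bad} to the other internal nodes, proves Lemma~\ref{lem:key}.

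The supposition holds if the tree has depth at most $2$. It also holds if $p_1^2\le\frac89p_m$, since the grandchildren of a parent of a bad node have weight less than $9p_1^2/(8p_m)$. For $m\ge4$, this is always the case, because \eqref{eq:ratios} gives $p_1^2/p_m<\frac45$.

\subsection{The remaining ternary sources}

It is left to consider $A=m=3$, $p_1^2>\frac89p_3$, and a tree of depth at least $3$. Since $p_3>\frac14$,
\begin{align}\label{eq:box}
0.4714<p_1<\tfrac12,\qquad\tfrac14<p_3\le p_2<0.2786.
\end{align}
The source is majorized by $(\frac12,\frac14,\frac14)$, so $\Delta\le\ln3-\frac32\ln2<0.059$. Some string of length $2$ is internal, and $p_3>p_1^2>p_1p_2$. Hence the strings $1,2,3$ and $11$ are internal. It follows that $r\le\max\{p_1p_2,p_1^3\}<0.14$, so the root has weight greater than $7$.

Let $\mathcal G$ be the set of strings with weight in $[1.518,2.7]$; all of them are internal nodes. We claim that
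\begin{align}\label{eq:good}
S(v)<-0.13,\qquad v\in\mathcal G.
\end{align}
For $y_v\le2$, this follows by convexity from $\psi_1(1.518)<0.6337+0.0896-0.8536$ and $\psi_1(2)<-0.14$. For $y_v>2$, the children $v2$ and $v3$ are leaves with weights in $[0.5,0.76]$, where $\psi<-0.07$. The child $v1$ adds nothing positive.

We next compare $\mathcal G$ with the set $\mathcal B$ of bad nodes. Let $\mathcal V$ be the set of nodes $u$ for which $u2$ or $u3$ is bad. The parent of a bad node which ends in $1$ has weight in $(2,2.39)$, so it belongs to $\mathcal G$. Hence
\[
|\mathcal B|\le|\mathcal G|+2|\mathcal V|.
\]
Each $u\in\mathcal V$ satisfies $1/p_2\le y_u<4.5$. In particular, $u1\in\mathcal G$ and $u$ is not the root. Write $u=zi$, where $i$ is its last letter. Let $\mu(u):=z$ if $i=1$, and $\mu(u):=z1$ otherwise. For $l\in\{2,3\}$, the string $\mu(u)l$ has weight $y_up_l/p_1$ or $y_up_1p_l/p_i$, respectively. By \eqref{eq:box}, this weight is at least
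\[
\min\Bigl\{\frac{p_3}{p_1p_2},\ \frac{p_1p_3}{p_2^2}\Bigr\}>1.518,
\]
and it is less than $4.5\max\{p_2/p_1,\ p_1p_2/p_3\}<2.7$. So $\mu(u)2$ and $\mu(u)3$ belong to $\mathcal G$.

The map $\mu$ is at most three-to-one. Thus $\mathcal G$ has at least $|\mathcal V|$ elements which end in $1$, and at least $\frac23|\mathcal V|$ elements which end in $2$ or $3$. This gives $|\mathcal V|\le\frac35|\mathcal G|$ and $|\mathcal B|\le\frac{11}5|\mathcal G|$. By \eqref{eq:bad} and \eqref{eq:good},
\[
\sum_w\psi(y_w)\le\bigl(\tfrac{11}5\cdot0.059-0.13\bigr)|\mathcal G|\le0.
\]
This completes the proof of Lemma~\ref{lem:key}.

\section{Proof of Theorem~\ref{thm:entropy} and Corollary~\ref{cor:minimax}}\label{app:entropy}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Let $\kappa:=H/(\mathrm{e}^H-1)\in(0,1)$, and define the convex function
\[
\varphi(x):=\begin{cases}\kappa\mathrm{e}^x,&x\le0,\\\kappa+x,&x\ge0.\end{cases}
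\]
The functions $\kappa+x$ and $\kappa\mathrm{e}^x$ agree at $0$ and at $H$, so $\varphi(x)\ge\kappa\mathrm{e}^x$ for all $x\le H$. Let $x_v:=-\ln y_v$. For an internal node, $x_v\le0$, and Jensen's inequality gives
\[
\sum_ip_i\varphi(x_{vi})\ge\varphi(x_v+H)\ge\kappa\mathrm{e}^{x_v+H}=\varphi(x_v)+\frac{Hr}{P(v)}.
\]
Multiply by $P(v)$ and sum over the internal nodes. The sum telescopes (this is the leaf-average node-sum interchange of \cite{RM}), and it gives
\[
\kappa+\ln r+H(P_\ell)=\sum_wP(w)\varphi(x_w)\ge\kappa r+kHr=\kappa rn^\ast,
\]
where $n^\ast:=1+k(\mathrm{e}^H-1)$. Since $\kappa rn^\ast\ge1+\ln(\kappa rn^\ast)$ and $B(\mathrm{e}^H)=\kappa-1-\ln\kappa$, we obtain \eqref{eq:ent1}. As $\mathrm{e}^H\le A$, we have $n/n^\ast\le(A-1)/(\mathrm{e}^H-1)$, and \eqref{eq:ent2} follows.

For Item b), fix $k$ and let $P$ tend to the equiprobable distribution on the first $m$ letters. The quantity $\bar L$ is continuous in $P$, being a maximum of finitely many polynomials. Therefore $D(P_\ell\|U_n)$ tends to
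\[
\ln\frac{1+(A-1)k}{1+(m-1)k}+D_k,
\]
where $D_k$ is the relative entropy of the equiprobable $m$-ary tree with $k$ internal nodes. By Theorem~\ref{thm:floor}~a), there is a sequence $k\to\infty$ along which this expression tends to $\ln\frac{A-1}{m-1}+B(m)=\beta_A(\ln m)$.

\subsection{Proof of Corollary~\ref{cor:minimax}}

Since $\kappa\le\mathrm{e}^{-H/2}$, for $0<H\le\ln A$ and $A\ge45$,
\[
\frac{\mathrm{d}}{\mathrm{d}H}\bigl\{H\beta_A(H)\bigr\}=\ln\frac{A-1}H-2+\kappa(2-\kappa-H)\ge\ln\frac{A-1}{\ln A}-2-2\mathrm{e}^{-3/2}>0.
\]
Here we used $\kappa\le1$ and $(H-1)\mathrm{e}^{-H/2}\le2\mathrm{e}^{-3/2}$. Hence $H\beta_A(H)\le B(A)\ln A$.

With $R=(\ln n)/\bar L$, we have $(R-H)\ln n=R\,D(P_\ell\|U_n)$. If $H\ge(\ln n)^{-3}$, then \eqref{eq:ent2} gives $D(P_\ell\|U_n)=O(\ln\ln n)$. So $R=(1+o(1))H$ uniformly, and $(R-H)\ln n\le(1+o(1))B(A)\ln A$.

If $H<(\ln n)^{-3}$, then $p_1\ge\mathrm{e}^{-H}$ gives $\bar L\ge\sum_{i<k}p_1^i\ge(\ln n)^3/\mathrm{e}$ for large $k$, so $R\ln n\to0$ uniformly. The matching lower bound follows from $R\ge H$ and Theorem~\ref{thm:floor}~a), applied to the equiprobable source on $A$ letters.

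\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $\delta:=\varepsilon/(1+\varepsilon)$. The definition of $j$ gives $1-\delta\le j\delta<1$, so \eqref{eq:t} has a unique positive solution. The inequality $R\le(1+\varepsilon)H$ is equivalent to
\begin{align}\label{eq:goal}
H\bar L\ge(1-\delta)\ln N.
\end{align}
Let $F(u):=1-\mathrm{e}^{-u}\sum_{i<j}u^i/i!$. This function is strictly increasing, and \eqref{eq:t} reads
\begin{align}\label{eq:F}
j-1+F(t_\varepsilon)=j(1-\delta).
\end{align}
Note that $k\sim N/(A-1)$. Implied constants below do not depend on $N$ or on the source.

Call the letters $2,\ldots,A$ \emph{rare}, and let $q:=1-p_1$. Then $H\ge q\ln(1/q)$, and $H\sim q\ln(1/q)$ as $q\to0$. There are $(A-1)^i\binom{l+i}i$ strings with $i$ rare letters and $l$ ones, and their probabilities sum to $\binom{l+i}iq^i(1-q)^l$. Summation over $l$ gives the following facts.
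\begin{enumerate}[(i)]
\item The probabilities of all strings with exactly $i$ rare letters sum to $1/q$. For fixed $i$, those with at most $(\ln N)/q$ ones carry a fraction $1-O(1/\ln N)$ of this sum, by Markov's inequality.
\item For fixed $i$ and $L\ge1$, there are $O(L^i)$ strings with fewer than $i$ rare letters and at most $L$ ones.
\item Let $\mathcal S(u)$ be the set of strings with exactly $j-1$ rare letters and at most $u/q$ ones. For fixed $u>0$ and $q\to0$,
\[
|\mathcal S(u)|\sim\frac{(A-1)^{j-1}u^j}{j!\,q^j},\qquad q\sum_{v\in\mathcal S(u)}P(v)\to F(u).
\]
The second relation is the Poisson limit of the probability of at least $j$ rare letters among $\lfloor u/q\rfloor+j$ source letters.
\end{enumerate}

\subsection{Sources below the threshold}

Fix $0<t<u<t_\varepsilon$. Give every rare letter the probability $p:=t(j!N)^{-1/j}$, so that $q=(A-1)p$. By (iii), $|\mathcal S(u)|\sim(u/t)^jk$, which exceeds $k$ for large $N$.

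Every string in $\mathcal S(u)$ has probability at least $p^{j-1}(1-q)^{u/q}$, and this exceeds $p^j$ for large $N$. So these strings are more probable than all other strings with at least $j-1$ rare letters. Hence every internal node lies in $\mathcal S(u)$ or has fewer than $j-1$ rare letters. By (i) and (iii), $q\bar L\le j-1+F(u)+o(1)$. Since $H\sim q(\ln N)/j$, equation \eqref{eq:F} gives
\[
\limsup_{N\to\infty}\frac{H\bar L}{\ln N}\le\frac{j-1+F(u)}j<1-\delta.
\]
Thus \eqref{eq:goal} fails, and $p^\ast(N)\ge t(j!N)^{-1/j}$ for all large $N$.

\subsection{Sources above the threshold}

Fix $t>u>t_\varepsilon$, and let $p_{\min}\ge t(j!N)^{-1/j}$. Then
\begin{align}\label{eq:q}
q\ge(A-1)\,t\,(j!N)^{-1/j}.
\end{align}
We verify \eqref{eq:goal} for large $N$, uniformly over such sources, in three ranges of $q$.

\emph{1) $q\ge N^{-\delta}$.} Since $H\ge\max\{q\ln(1/q),-\ln(1-q)\}$, we have $H\ge\delta N^{-\delta}\ln N$ for large $N$. By \eqref{eq:ent2},
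\[
H\bar L>\ln\frac{nH}{A-1}\ge(1-\delta)\ln N+\ln\ln N-O(1).
\]

\emph{2) $N^{-1/j}\ln^2N\le q<N^{-\delta}$.} A string of probability greater than $q^j$ has fewer than $j$ rare letters and at most $j\ln(1/q)/q$ ones. By (ii), the number of such strings is $O(N/\ln^jN)$, which is less than $k$ for large $N$. Hence $r\le q^j$, and
\[
H\bar L=H(P_\ell)\ge\ln(1/r)>j\delta\ln N\ge(1-\delta)\ln N.
\]

\emph{3) $q<N^{-1/j}\ln^2N$.} Consider $\mathcal S(u)$ together with the strings which have fewer than $j-1$ rare letters and at most $(\ln N)/q$ ones. By (ii), (iii) and \eqref{eq:q}, this set has at most $((u/t)^j+o(1))k<k$ elements. The internal nodes are $k$ most probable strings, so (i) and (iii) give $q\bar L\ge j-1+F(u)-o(1)$. In this range, $H\ge(1-o(1))\,q(\ln N)/j$. Therefore
\[
\frac{H\bar L}{\ln N}\ge\frac{j-1+F(u)}j-o(1),
\]
which exceeds $1-\delta$ for large $N$ by \eqref{eq:F}.

It follows that $p^\ast(N)\le t(j!N)^{-1/j}$ for all large $N$. Letting $t\to t_\varepsilon$ in Parts A and B completes the proof.

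\end{document}
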